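\documentclass[10pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\gEDF}{\operatorname{global-EDF}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{counterexample}{Counterexample}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Tight Simulation Interval and a Faster Exact Schedulability Test\\ for global-EDF on Identical Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ independent preemptive periodic tasks, with integer parameters, offsets and arbitrary deadlines, on $m$ identical processors. The jobs of a task run in order, and the scheduler is $\gEDF$ with ties broken in the same way in every hyperperiod. Goossens and Meumeu Yomsi proved that, for constrained deadlines, schedulability is decided by simulating $\sum_i C_i+1$ hyperperiods after the last offset, where the $C_i$ are the execution times. We replace this number by $K+2$, where $K$ is a sum over at most $m-1$ tasks; for constrained deadlines $K\le(m-1)(\max_i C_i-1)$. Our bound on the start of the steady phase is attained, to the time unit, for every $m$. We then show that the transient phase can be skipped. A randomized test that never errs simulates an expected number of hyperperiods polynomial in $m$ and $\log(K+2)$, and a deterministic test simulates a number polynomial in the input size. These two bounds use a recent algorithm of Fan and Kim for fixed points of nonexpansive maps.
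\end{abstract}

\section{Introduction}\label{sec:intro}

A hard real-time system made of periodic tasks must meet infinitely many deadlines. The usual way of verifying this exactly is to build the schedule until it starts to repeat. The releases repeat with the \emph{hyperperiod} $P$, the least common multiple of the task periods. The schedule, however, may go through a \emph{transient phase} before its \emph{steady phase} begins, and the length of the transient phase determines the cost of the verification. An initial interval that covers the transient phase and one period of the steady phase is called a \emph{simulation interval}. On one processor (CPU) scheduled by Earliest Deadline First (EDF), the interval $[0,O_{\max}+2P)$ suffices, where $O_{\max}$ is the largest offset~\cite{LM80}. On $m$ identical CPUs scheduled by $\gEDF$, the transient phase can be much longer. This raises two questions: how long can it be, and does an exact test have to go through it?

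\paragraph{Related work.}
Leung~\cite{Leung89} stated that the uniprocessor interval remains correct on multiprocessors. Goossens and Meumeu Yomsi~\cite{GM10} explained why this fails for $\gEDF$. For constrained deadlines they proved that
\begin{equation}\label{eq:old}
[\,0,\;O_{\max}+(C_\tau+1)P\,)
\end{equation}
is a simulation interval, where $C_\tau$ is the sum of the execution times of all $n$ tasks. N\'elis, Meumeu Yomsi and Goossens~\cite{NMG13} refined this approach for schedulers with fixed job priorities. These two papers are the closest to ours. For arbitrary deadlines, Goossens, Grolleau and Cucu-Grosjean~\cite{GGC16} obtained a simulation interval of length $P\prod_i(\max\{0,O_i+D_i-T_i\}+1)$, in the notation of Section~\ref{sec:model}. It applies to all deterministic memoryless schedulers, but it can contain a number of hyperperiods exponential in $n$. Lagha et al.~\cite{LBFR20} tightened it for the same class. Fixed task priorities admit specific intervals~\cite{CG06,CG07}. The tests based on all these intervals follow the schedule through its whole transient phase.

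\paragraph{This research.}
We answer both questions for independent preemptive tasks with integer parameters. To each task we attach an integer $\kappa_i\le D_i-C_i$, equal to $\min\{C_i-1,D_i-C_i\}$ when its deadline is constrained. Let $K$ be the sum of the $m-1$ largest $\kappa_i$.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \emph{A tight interval} (Theorem~\ref{thm:interval}). We give a simulation interval that ends before $O_{\max}+(K+2)P$. For constrained deadlines it is always shorter than~\eqref{eq:old}, and for $m=1$ it gives back the uniprocessor bound. Other known intervals may be shorter on particular systems. However, for every $m$ and all values of the $m-1$ largest $\kappa_i$, there is a $\gEDF$ schedule for which our interval cannot be shortened by one time unit.
\item \emph{Tests that skip the transient phase} (Theorem~\ref{thm:fast}). Following the schedule can take $K$ hyperperiods, a number exponential in the input size. We decide schedulability exactly by simulating $\poly(m,\log(K+2))$ hyperperiods in expectation, or polynomially many deterministically. For $\gEDF$ with ties broken by task index, this gives a polynomial-time exact test for constrained-deadline tasks with a common period (Corollary~\ref{cor:time}). The transient phase can be exponentially long already in that case.
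\end{itemize}
The interval and the bounds on the number of hyperperiods hold for arbitrary deadlines, and for a class of \emph{monotone} schedulers that contains $\gEDF$ and Least Laxity First (LLF). They rest on one property: the $\ell_1$ distance between the backlogs of two executions never increases.

Several ingredients come from earlier work. Counting the growth of the backlog from one hyperperiod to the next is the method of~\cite{GM10}. That at most $m-1$ tasks carry work past an idle instant is Baruah's observation~\cite{Baruah07}. The link between order preservation and $\ell_1$-nonexpansiveness is classical~\cite{CT80}, and Haslebacher~\cite{Has25} reduced another long deterministic process, ARRIVAL, to an $\ell_1$ fixed point. Our polynomial bounds call the fixed-point algorithm of Fan and Kim~\cite{FK26}. Without it, we still obtain a polylogarithmic expected number of hyperperiods for each fixed $m$.

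\paragraph{Paper organization.}
Section~\ref{sec:model} describes the tasks and the schedulers, and Section~\ref{sec:prop} establishes the properties of backlogs that we need. The tight interval is the subject of Section~\ref{sec:interval}, and the faster tests that of Section~\ref{sec:fast}. Section~\ref{sec:concl} concludes.

\section{System model}\label{sec:model}

Time is discrete, and \emph{slot} $t\in\mathbb Z$ is the interval $[t,t+1)$. Vectors are compared coordinatewise, $a\wedge b$ is the coordinatewise minimum, $\|\cdot\|$ is the $\ell_1$ norm, and $e_i$ is the $i$th unit vector.

\subsection{Task specifications}

The system $\tau=\{\tau_1,\dots,\tau_n\}$ runs on $m$ identical CPUs. Task $\tau_i=(O_i,C_i,D_i,T_i)$ has integer parameters, with $O_i\ge0$. It releases a job at each instant $O_i+jT_i$, $j\ge0$. The job needs $C_i$ slots of execution and is due $D_i$ time units after its release. The deadline is \emph{constrained} if $D_i\le T_i$; we do not require this. Tasks are independent. The jobs of a task run in order of release, a task uses at most one CPU at a time, and a late job is not discarded. Preemptions and migrations are free. The system is \emph{schedulable} if the given scheduler meets every deadline.

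We write $P\equals\operatorname{lcm}\{T_1,\dots,T_n\}$ and $U\equals\sum_iC_i/T_i$, and we denote by $O_{\max}$, $C_{\max}$, $D_{\max}$ the largest values of the parameters. Throughout the paper we assume
\[
1\le C_i\le\min\{D_i,T_i\}\quad\text{for all }i,\qquad U\le m .
\]
The upper bounds are necessary for schedulability, and every test checks them first.

Write $D_i-C_i+1=\mu_iT_i+\nu_i$ with $0\le\nu_i<T_i$, and define
\[
\kappa_i\equals\mu_iC_i+\min\{C_i,\nu_i\}-1,\qquad t_0\equals\max_i\,(O_i+C_i-T_i)\le O_{\max}.
\]
Then $0\le\kappa_i\le D_i-C_i$, and $\kappa_i=\min\{C_i-1,D_i-C_i\}$ if $D_i\le T_i$. Let $K$ be the sum of the $\min\{m-1,n\}$ largest $\kappa_i$.

It is convenient to extend the releases into the past. The \emph{pattern} of $\tau_i$ has a job at every integer congruent to $O_i$ modulo $T_i$; those before $O_i$ are \emph{virtual}. Let $r_i(t)$ be $C_i$ at these instants and $0$ elsewhere. The work actually released is $\bar r_i(t)=r_i(t)$ for $t\ge O_i$, and $\bar r_i(t)=0$ before. Note that $\bar r(t)=r(t)$ for $t\ge t_0$.

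\subsection{Scheduler specifications}

Let $q_i$ be the pending work of $\tau_i$ at the start of slot $t$, including any release at $t$. The task is \emph{active} in that slot if $q_i>0$. A slot is \emph{idle} if fewer than $m$ tasks are active in it.

\begin{definition}[Monotone scheduler]
A scheduler is \emph{monotone} if for each $t$ there is a strict total order on the pairs $(i,q)$, $1\le i\le n$, $q\ge1$, with the following properties.
\emph{(i)} The order depends only on $t\bmod P$.
\emph{(ii)} The pair $(i,q+1)$ ranks above $(i,q)$.
\emph{(iii)} Slot $t$ executes the $m$ active tasks whose pairs $(i,q_i)$ rank highest, or all active tasks if there are fewer than $m$.
\end{definition}

The pair $(i,q)$ and the time $t$ identify the oldest pending job of $\tau_i$: it is the $\lceil q/C_i\rceil$th most recent job of the pattern. To obtain $\gEDF$, rank the pairs by the priority of this job, and rank pairs with the same job by $q$. As in~\cite{GM10}, equal deadlines are resolved by a fixed order on jobs that is invariant under a shift by $P$, for instance by task index. More pending work can only make the oldest job older, so $\gEDF$ is monotone.

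Fixed task priorities are also monotone. So is LLF with ties broken by task index, since one more unit of pending work lowers the laxity of the oldest job by $1$ or by $T_i-C_i+1$. From now on the scheduler is any monotone scheduler, unless stated otherwise.

\section{Definitions and properties}\label{sec:prop}

For $q\in\mathbb N^n$, let $g_t(q)$ be the work left after slot $t$ if $q$ is pending at its start.

\begin{definition}[Backlog]
The \emph{backlog} $x_i(t)$ is the work of $\tau_i$ released strictly before $t$ and not executed before $t$. Thus $x(t)=0$ for $t\le0$, and $x(t+1)=g_t(x(t)+\bar r(t))$.
\end{definition}

For constrained deadlines and $t\ge O_{\max}$, as long as no deadline is missed, $x(t)$ carries the same information as the configuration used in~\cite{GM10}.

\begin{definition}[Run, hyperperiod map]
For $a\in\mathbb N^n$, the \emph{run from $(t,a)$} is the sequence given by $z(t)=a$ and $z(s+1)=g_s(z(s)+r(s))$ for $s\ge t$. The \emph{hyperperiod map} is $F_t(a)\equals z(t+P)$.
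\end{definition}

The map $F_t$ depends only on $t\bmod P$, and $x$ is a run from time $t_0$ on. Suppose that a run $z$ executes $W$ units of work and has $I$ idle slots in $[t,t+P)$. Since $W\ge m(P-I)$ and $U\le m$,
\begin{equation}\label{eq:work}
\|z(t+P)\|-\|z(t)\|=UP-W\le mI .
\end{equation}

\begin{definition}[Monotone and nonexpansive maps]
A map $G$ is \emph{monotone} if $a\le b$ implies $G(a)\le G(b)$. It is \emph{nonexpansive} if $\|G(a)-G(b)\|\le\|a-b\|$ for all $a,b$.
\end{definition}

\begin{lemma}\label{lem:nonexp}
The maps $g_t$ and $F_t$ are monotone and nonexpansive on $\mathbb N^n$.
\end{lemma}

\begin{proof}
Replace $q$ by $q+e_i$. The other active tasks keep their relative order, while $\tau_i$ either joins that order or does not move down in it. If $\tau_i$ runs in both cases, or in neither, then the same tasks run and $g_t(q+e_i)=g_t(q)+e_i$. Otherwise $\tau_i$ runs only for $q+e_i$, which cancels its extra unit. It takes either a free CPU or the CPU of exactly one task $\tau_j$, so $g_t(q+e_i)$ is $g_t(q)$ or $g_t(q)+e_j$. In all cases
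\[
g_t(q+e_i)-g_t(q)\in\{0,e_1,\dots,e_n\}.
\]
Summing along a shortest lattice path between two vectors gives both properties for $g_t$. They are preserved by translation and composition, so they hold for $F_t$.
\end{proof}

\begin{lemma}\label{lem:growth}
\emph{(a)} We have $x(t)\le x(t+P)$ for all $t$, and $\delta(t)\equals\|x(t+P)-x(t)\|$ is nonincreasing for $t\ge t_0$.

\emph{(b)} Let $F_t(a)=a$, and extend the run $z$ from $(t,a)$ to $\mathbb Z$ with period $P$. Then $x(s)\le z(s)$ for all $s$.
\end{lemma}

\begin{proof}
Both vector inequalities hold at times $s\le0$, where $x(s)=0$. They follow at all times by induction, because $g_s=g_{s+P}$ is monotone and $\bar r(s)\le\bar r(s+P)\le r(s)$. For $s\ge t_0$ we have $\bar r(s)=\bar r(s+P)$, so nonexpansiveness gives $\delta(s+1)\le\delta(s)$.
\end{proof}

The first inequality of (a) extends Lemma~3 of~\cite{GM10}. We now confine the backlog between two periodic vectors. Split the job of the pattern of $\tau_i$ released at $\rho$ into \emph{units} $k=0,\dots,C_i-1$. Unit $k$ has \emph{earliest slot} $\rho+k$ and \emph{latest slot} $\rho+k+D_i-C_i$. Since $C_i\le T_i$, both slots increase strictly along the sequence of all units of $\tau_i$.

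\begin{definition}[Backlog bounds]
Among the units of the pattern of $\tau_i$ released strictly before $t$, let $\ell_i(t)$ count those whose earliest slot is at least $t$, and let $h_i(t)$ count those whose latest slot is at least $t$.
\end{definition}

Both $\ell$ and $h$ have period $P$.

\begin{lemma}\label{lem:bounds}
\emph{(a)} We have $x(t)\ge\ell(t)$ for $t\ge t_0$.

\emph{(b)} The system is schedulable if and only if $x(t)\le h(t)$ for all $t$. If $x(t)\not\le h(t)$, then a deadline smaller than $t+C_{\max}$ is missed.

\emph{(c)} We have $h_i(t)-\ell_i(t)\le\kappa_i+1$ and $h_i(t)\le D_i$.

\emph{(d)} If slot $s$ is idle in a run $z$ and $z(s)\le h(s)$, then $\|z(s+1)\|\le\|\ell(s+1)\|+K$.
\end{lemma}

\begin{proof}
(a) The earliest slots of the virtual units of $\tau_i$ are smaller than $O_i-T_i+C_i\le t_0$. Hence the units counted by $\ell_i(t)$ have really been released, and none of them can run before $t$.

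(b) If $x_i(t)>h_i(t)$, some pending unit has latest slot smaller than $t$. Say it is unit $k$ of the job released at $\rho$. Then $\rho+D_i<t+C_i-k$, and the job cannot finish before $t+C_i-k$. So it misses a deadline smaller than $t+C_{\max}$. Conversely, suppose that a job of $\tau_i$ is unfinished at its deadline $d$. Its last unit has latest slot $d-1$ and is pending at $d$. So are all later units of $\tau_i$ released before $d$, and there are $h_i(d)$ of them. Hence $x_i(d)>h_i(d)$.

(c) Any $T_i$ consecutive slots contain exactly $C_i$ earliest slots of $\tau_i$. Therefore any $D_i-C_i+1$ consecutive slots contain at most $\kappa_i+1$ of them. The difference $h_i(t)-\ell_i(t)$ counts the earliest slots in $\{t-(D_i-C_i),\dots,t-1\}$, which gives the first bound. The second follows from $\ell_i(t)\le C_i-1$ and $\kappa_i\le D_i-C_i$.

(d) Similarly, $h_i(s)+r_i(s)-\ell_i(s+1)$ counts the earliest slots in $\{s-(D_i-C_i),\dots,s\}$, so it is at most $\kappa_i+1$. Every task $\tau_i$ that is active in the idle slot $s$ runs in it, so
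\[
z_i(s+1)\le h_i(s)+r_i(s)-1\le\ell_i(s+1)+\kappa_i .
\]
There are at most $m-1$ such tasks, and the others have $z_i(s+1)=0$.
\end{proof}

Our conclusions remain valid if $C_i$ is only a worst-case execution time, provided that the scheduler computes pending work from worst-case values, as $\gEDF$ in effect does. An early completion then only lowers one coordinate of the backlog. By Lemma~\ref{lem:nonexp} the backlog of a schedulable system stays below $x\le h$, and by the proof of Lemma~\ref{lem:bounds}(b) no deadline is missed. This is the predictability property of Ha and Liu~\cite{HL94} in our setting.

\section{Exact schedulability test}\label{sec:interval}

We will prove that the steady phase of a schedulable system has begun by time
\[
t^*\equals t_0+(K+1)P-1 .
\]
We start with two observations on what cannot be improved. Both concern $\gEDF$, with ties broken in favor of the task listed first.

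\paragraph{Observation~1.} The instant $t^*$ cannot be replaced by $t^*-1$, whatever the number of CPUs and the terms of $K$.

\begin{counterexample}\label{ce:tight}
Let $m\ge1$ and let $k_1,\dots,k_{m-1}\ge0$ be integers. Put $k_m=0$ and $c=2+\max_ik_i$. Consider the tasks
\begin{align*}
Z_i&=(0,\;c-1-k_i,\;c-1-k_i,\;2c) && (1\le i\le m),\\
A_i&=(c-1-k_i,\;k_i+1,\;c+1+k_i,\;2c) && (1\le i\le m-1),
\end{align*}
followed by $mc+1$ \emph{short} tasks $(c,1,2c,2c)$. The $m-1$ largest $\kappa$-values are $k_1,\dots,k_{m-1}$. The system is schedulable, and its last idle slot is $t^*-1$. If the relative deadline of the short tasks is lowered by one, the first missed deadline is $t^*+P-1$.
\end{counterexample}

\begin{proof}
Task $A_i$ has $\kappa$-value $k_i$ and all other tasks have $\kappa$-value $0$. Thus $K=\sum_ik_i$, $P=2c$, $U=m$, $t_0=1-c$ and $t^*=KP+c$.

Suppose that the backlog at time $jP$ consists of $w\le K+1$ short jobs released at $jP-c$. This holds for $j=0$ with $w=0$. Measure time from $jP$. Before time $c$, the $Z$-jobs have the highest priority, then the short jobs, then the $A$-jobs.

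In each of the slots $0,\dots,c-2$, the task $Z_m$ is active, and so is one of $Z_i$, $A_i$ for each $i<m$. Hence all CPUs are busy. The $Z$-jobs run without delay and leave exactly $K$ units of capacity in these slots. The short jobs take $\min\{w,K\}$ of them and the $A$-jobs take the rest.

In slot $c-1$ the $m-1$ jobs $A_i$ are active, together with one short job if $w=K+1$ and none otherwise. They all run, so the short jobs meet their deadline $c$. This slot is idle exactly when $w\le K$. The $A$-jobs have total length $K+m-1$, so they have $\min\{w,K\}$ units left at time $c$.

In $[c,2c)$ the $A$-jobs have the highest priority and finish in time. The $mc+1$ new short jobs keep all CPUs busy. The backlog at time $2c$ therefore consists of $\min\{w,K\}+1$ short jobs.

By induction, $w=\min\{j,K+1\}$ at time $jP$. All deadlines are met, and the last idle slot is $KP+c-1$. Lowering the deadline of the short tasks by one changes neither the schedule nor $t^*$. A short job is then late exactly when it runs in a slot $jP+c-1$, which first happens for $j=K+1$.
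\end{proof}

\paragraph{Observation~2.} The transient phase can last a number of hyperperiods exponential in the input size, even for $2m-1$ tasks whose deadlines and periods are all equal.

\begin{counterexample}\label{ce:exp}
Let $m,c\ge2$ and $n=2m-1$, with $D_i=T_i=2c$ for all $i$. Let $(O_i,C_i)$ be $(c,2c-1)$ for $i=1$, $(c,c+1)$ for $i=2$, $(c,c)$ for $3\le i\le m$, and $(0,c)$ for $i>m$. Then $K=(m-1)(c-1)$, the system is schedulable, and its last idle slot is $KP+c-1$.
\end{counterexample}

\begin{proof}
We have $\kappa_1=1$ and $\kappa_i=c-1$ for $i>1$, which gives $K$. Priorities follow the order of release, so no job is preempted. We claim that, for $0\le j\le K$, the jobs released at $jP$ start at times $jP+\alpha_i$, where
\[
0\le\alpha_1\le\dots\le\alpha_{m-1}\le c-1,\qquad\sum_i\alpha_i=j,
\]
and that one CPU is free in slot $jP+c-1$. This is clear for $j=0$.

If the claim holds for $j$, then $\tau_1$ starts at $jP+c$ and $\tau_{i+1}$ starts at $jP+c+\alpha_i$ for $1\le i<m$. These $m$ jobs end at the times
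\[
(j+1)P+\beta,\qquad\beta=c-1,\;\alpha_1+1,\;\alpha_2,\;\dots,\;\alpha_{m-1}.
\]
All jobs released at $jP$ and $jP+c$ thus meet their deadlines. The jobs released at $(j+1)P$ start at the $m-1$ smallest of the displayed times. If $j<K$, then $\alpha_1+1\le c-1$, and the claim follows for $j+1$. If $j=K$, then all $\alpha_i$ equal $c-1$. The new jobs start at $(j+1)P+c-1$, and $\tau_2$ frees its CPU at $(j+1)P+c$, just when $\tau_1$ is released. From then on the schedule repeats with all CPUs busy.
\end{proof}

We turn to the upper bound. While the backlog is still growing, there is an idle slot in every hyperperiod. We measure the accumulated growth just after such a slot.

\begin{lemma}\label{lem:rate}
Let $k\ge1$ and $t\ge t_0+kP-1$. If $x(s)\le h(s)$ for all $s\in[t,t+P)$, then $k\,\delta(t)\le K$.
\end{lemma}

\begin{proof}
Assume $\delta(t)>0$. By Lemma~\ref{lem:growth}(a) and~\eqref{eq:work}, there is an idle slot $s\in[t,t+P)$. The instants $s+1-jP$, $1\le j\le k$, all lie in $[t_0,t]$. Lemma~\ref{lem:growth}(a) gives
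\[
k\,\delta(t)\le\sum_{j=1}^k\delta(s+1-jP)=\|x(s+1)\|-\|x(s+1-kP)\| .
\]
The first norm is at most $\|\ell(s+1)\|+K$ by Lemma~\ref{lem:bounds}(d). The second is at least $\|\ell(s+1)\|$ by Lemma~\ref{lem:bounds}(a) and the periodicity of $\ell$.
\end{proof}

\begin{theorem}[Exact schedulability test]\label{thm:interval}
Let $\tau$ be a system as in Section~\ref{sec:model} (in particular $U\le m$), scheduled by a monotone scheduler such as $\gEDF$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The system is schedulable.
\item[(ii)] All deadlines smaller than $t^*+P+C_{\max}$ are met.
\item[(iii)] All deadlines up to and including $t^*+P$ are met, and $x(t^*)=x(t^*+P)$.
\end{enumerate}
When they hold, the schedule has period $P$ from time $t^*$ on. For every $m$ and all values of the $m-1$ largest $\kappa_i$, there is a constrained-deadline system, schedulable by $\gEDF$, whose schedule is not periodic from time $t^*-1$.
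\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), Lemma~\ref{lem:bounds}(b) gives $x\le h$ on $[t^*,t^*+P)$. Lemma~\ref{lem:rate} with $k=K+1$ shows that the integer $\delta(t^*)$ is smaller than $1$, so (iii) holds.

Under (iii), we have $x(t)=x(t+P)$ for all $t\ge t^*$, and slots $t$ and $t+P$ execute the same tasks. Suppose that there is a first missed deadline $d$. Then $d>t^*+P$, so $x(d-P)=x(d)$. The jobs pending at $d-P$ are therefore those pending at $d$, shifted back by $P$. One of them misses the deadline $d-P$, a contradiction. Hence (i) holds.

The last statement is Counterexample~\ref{ce:tight}.
\end{proof}

The interval in (iii) ends at $t^*+P<O_{\max}+(K+2)P$. For constrained deadlines we have $K\le C_\tau-n$, so it is always shorter than~\eqref{eq:old}. For the four-task, two-CPU example of~\cite{GM10}, for instance, $K+2=73$ whereas $C_\tau+1=323$.

\section{Exact schedulability tests that skip the transient phase}\label{sec:fast}

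By Observation~2, no simulation interval avoids exponentially many hyperperiods. We therefore compute the steady phase directly, as a fixed point of the hyperperiod map. We use the following result. Chen and Daskalakis~\cite{CD26} concurrently proved a version of it in a real-arithmetic model.

\begin{lemma}[Fan and Kim {\cite[Theorem~1, case $p=1$]{FK26}}]\label{lem:FK}
Let $f:[0,1]^d\to[0,1]^d$ be nonexpansive, and let $0<\varepsilon<1$. Suppose that an oracle evaluates $f$ at dyadic points to any requested precision. A deterministic algorithm finds a dyadic point $z$ with $\|f(z)-z\|\le\varepsilon$, using a number of oracle calls and of bit operations polynomial in $d$ and $1+\log(d/\varepsilon)$.
\end{lemma}

We need an exact integer fixed point, and specifically the least one. Let $G$ be a monotone map of an integer box $[a,u]\subset\mathbb Z^d$ into itself. The iterates $G^j(a)$ increase to a fixed point $y$. By induction on $j$, we have $y\le v$ for every $v$ with $G(v)\le v$. In particular $y$ is the \emph{least fixed point} of $G$. Part (a) below adapts the nested binary search of~\cite{DQY,FGMS20}, and part (b) uses the extension of Lov\'asz~\cite{Lovasz83}.

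\begin{lemma}\label{lem:lfp}
Let $G$ be a monotone nonexpansive map of an integer box in $\mathbb Z^d$ into itself, and let the sides of the box have length at most $B\ge1$. The least fixed point $y$ can be computed deterministically
\emph{(a)} by binary searches, with fewer than $(1+\lceil\log_2(B+1)\rceil)^d$ evaluations of $G$; or
\emph{(b)} with $\poly(d,\log(B+1))$ evaluations of $G$ and bit operations.
\end{lemma}

\begin{proof}
Translate the box to $[0,u]$. For $d=0$ there is nothing to compute.

(a) Fix the last coordinate to a value $k$. The first $d-1$ coordinates of $G(\cdot,k)$ form a monotone nonexpansive map. Let $p(k)$ be its least fixed point, so that $G(p(k),k)=(p(k),\varphi(k))$ for some $\varphi(k)$. Nonexpansiveness at the points $(p(k),k)$ and $(p(k'),k')$ gives $|\varphi(k)-\varphi(k')|\le|k-k'|$. Thus $\varphi(k)-k$ is nonincreasing, and it is at most $0$ at $k=u_d$. Binary search finds the least $k$ with $\varphi(k)\le k$.

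For this $k$ we have $G(p(k),k)\le(p(k),k)$, so $y\le(p(k),k)$. Conversely, write $y=(y',y_d)$. Then $p(y_d)\le y'$, so $\varphi(y_d)\le y_d$ by monotonicity, and hence $k\le y_d$. It follows that $y=(p(k),k)$. The search makes at most $\lceil\log_2(B+1)\rceil$ probes, each consisting of one recursive call and one evaluation, and then one last recursive call. The bound follows by induction on $d$.

(b) It suffices to decide, for a given $b$ in the box, whether $y\le b$. Each $y_i$ is then found by binary search, with $b_j=u_j$ for $j\ne i$.

Extend $G$ to the real box by
\[
\widehat G(z)\equals\int_0^1G\bigl(\lfloor z_1+\xi\rfloor,\dots,\lfloor z_d+\xi\rfloor\bigr)\,d\xi .
\]
The integrand is a step function with at most $d+1$ pieces, so $d+1$ evaluations of $G$ give $\widehat G$ exactly at a rational point. The map $\widehat G$ agrees with $G$ at integer points. It is nonexpansive because $\int_0^1|\lfloor\alpha+\xi\rfloor-\lfloor\beta+\xi\rfloor|\,d\xi=|\alpha-\beta|$. For $z\in[0,B]^d$ put
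\[
f(z)\equals\widehat G(z\wedge b),\qquad E(z)\equals\|(z-b)^+\| ,
\]
where $(\cdot)^+$ is the coordinatewise positive part. Then $f$ is a monotone nonexpansive map of $[0,B]^d$ into itself, and the iterates $f^j(0)$ increase to an integer fixed point $w$. If $y\le b$, these are the iterates of $G$, so $w=y\le b$. If $w\le b$, then $G(w)=w$, so $y\le w\le b$. Hence $y\le b$ if and only if the integer $E(w)$ is zero.

After rescaling, Lemma~\ref{lem:FK} with $\varepsilon=1/(3B)$ gives a point $z$ with $\|f(z)-z\|\le1/3$. Then
\[
\|z\wedge b-w\wedge b\|+\|(z-b)^+-(w-b)^+\|=\|z-w\|\le\tfrac13+\|f(z)-f(w)\|\le\tfrac13+\|z\wedge b-w\wedge b\| .
\]
Therefore $|E(z)-E(w)|\le1/3$, and $y\le b$ if and only if $E(z)<1/2$.
\end{proof}

The next criterion calls for a single fixed point, in dimension $n$.

\begin{lemma}\label{lem:crit}
Let $y$ be the least fixed point of $G(v)\equals F_0(v)\wedge h(0)$ on the box $[0,h(0)]$. The system is schedulable if and only if $F_0(y)=y$ and the run $z$ from $(0,y)$ satisfies $z\le h$ on $[0,P]$. In that case this run is the steady phase.
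\end{lemma}

\begin{proof}
The condition is sufficient by Lemmas~\ref{lem:growth}(b) and~\ref{lem:bounds}(b). Conversely, let the system be schedulable, and let $a=x(kP)$ with $kP\ge t^*$. By Theorem~\ref{thm:interval} and Lemma~\ref{lem:bounds}(b), $F_0(a)=a\le h(0)$. Thus $G(a)=a$ and $y\le a$. Then $F_0(y)\le a\le h(0)$, so $F_0(y)=G(y)=y$. Lemma~\ref{lem:growth}(b) now gives $a\le y$. Hence $y=a$, and $z$ is a shifted copy of $x$ from time $kP$ on.
\end{proof}

The criterion involves the offsets only through the patterns. Replacing each $O_i$ by $O_i\bmod T_i$, with the same maps $g_t$, therefore changes neither the verdict nor the steady phase of a schedulable system. We make this replacement for the next test, so that $t_0<P$.

We now lower the dimension from $n$ to $m-1$. At an idle slot of the steady phase, at most $m-1$ coordinates of the backlog are nonzero. We do not know such a slot in advance, so we guess one at random among the slots that are currently idle. As in randomized optimization techniques such as Chan's~\cite{Chan99}, a wrong guess will dispose of many other guesses at once.

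\paragraph{Randomized test.} Set $t=t_0+P$ and compute $a=x(t)$, which takes at most two hyperperiods. Then repeat the following steps.
\begin{enumerate}
\item Simulate the run $z$ from $(t,a)$ over $[t,t+P]$. \emph{Reject} as soon as $z(s)\not\le h(s)$ at some instant $s$. Otherwise, \emph{accept} if $z(t+P)=a$.
\item Choose an idle slot $s\in[t,t+P)$ of $z$ uniformly at random. Put $u^s_i=h_i(s)$ if $\tau_i$ is active in slot $s$, and $u^s_i=0$ otherwise.
\item Compute the least fixed point $v$ of $G(\cdot)\equals F_s(\cdot)\wedge u^s$ on the box $[z(s),u^s]$. Replace $(t,a)$ by $(s+P,F_s(v))$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
Every step of the randomized test is well defined, and any answer it gives is correct. When it accepts, its last run is the steady phase. The box of Step~3 has at most $m-1$ nontrivial sides, each of length at most $K+1$.
\end{lemma}

\begin{proof}
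Call a pair $(t,a)$ \emph{sound} if $t\ge t_0$, $a\le F_t(a)$, and $x(t)\le a\le x(t+kP)$ for some $k\ge0$. The initial pair is sound by Lemma~\ref{lem:growth}(a). If $z$ is the run from a sound pair, monotonicity gives
\begin{equation}\label{eq:sound}
z(s)\le z(s+P)\quad\text{and}\quad x(s)\le z(s)\le x(s+kP)\qquad\text{for all }s\ge t,
\end{equation}
so every pair $(s,z(s))$ is sound.

Suppose that Step~1 starts from a sound pair. If it rejects, then $x(s+kP)\not\le h(s+kP)$, and the system is not schedulable. If it accepts, the system is schedulable by Lemmas~\ref{lem:growth}(b) and~\ref{lem:bounds}(b). In that case $a\le x(t+kP)\le a$, so $z$ is the steady phase.

Otherwise $\|z(t+P)\|>\|a\|$, and an idle slot $s$ exists by~\eqref{eq:work}. Tasks that are inactive in slot $s$ have $z_i(s)=0$, and $z(s)\le h(s)$, so $z(s)\le u^s$. At most $m-1$ tasks are active. For each of them, \eqref{eq:sound} and Lemma~\ref{lem:bounds}(a,c) give $u^s_i-z_i(s)\le\kappa_i+1\le K+1$.

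The map $G$ is monotone and nonexpansive. It maps the box into itself because $F_s(z(s))\ge z(s)$. For some $j$,
\[
x(s)\le v=G^j(z(s))\le F_s^j(z(s))\le x(s+(k+j)P),\qquad\text{and}\qquad v=G(v)\le F_s(v).
\]
Thus $(s,v)$ is sound, and so is $(s+P,F_s(v))$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:rounds}
The expected number of executions of Step~3 is $O(m\log(K+2))$.
\end{lemma}

\begin{proof}
To each execution of Step~1 assign an integer $\Delta$. It is $0$ if the test stops there, and $\|z(t+P)\|-\|a\|\ge1$ otherwise. The first value is at most $K$, by Lemma~\ref{lem:rate} with $k=1$. Fix an execution with $\Delta\ge1$, and let $\Delta'$ be the next value. We claim that
\begin{equation}\label{eq:drift}
\mathbb E[\Delta']\le\Bigl(1-\frac1{2m}\Bigr)\Delta .
\end{equation}

For the analysis, continue the current run $z$ forever. For each idle slot $s\in[t,t+P)$, let $\theta(s)$ be the first instant of the form $s+jP$, $j\ge1$, at which $z(s+jP)\not\le u^s$. Put $\theta(s)=\infty$ if there is none. If $s$ is chosen in Step~2, then $G^j(z(s))=z(s+jP)$ as long as $s+jP<\theta(s)$. When $\theta(s)$ is finite, it follows that $v\ge z(\theta(s)-P)$, and hence
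\begin{equation}\label{eq:jump}
F_s(v)\ge z(\theta(s)).
\end{equation}
There are three kinds of idle slots.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item $\theta(s)=\infty$. If $s$ is chosen, then $v=z(s+jP)$ for all large $j$. So $F_s(v)=v$ and $\Delta'=0$.
\item $\theta(s)<\infty$ and $z(\theta(s))\not\le h(s)$. If $s$ is chosen, the next Step~1 rejects by~\eqref{eq:jump}, and $\Delta'=0$.
\item $\theta(s)<\infty$ and $z(\theta(s))\le h(s)$. We call such a slot \emph{transient}. Some task that is inactive in slot $s$ then has positive backlog at $\theta(s)$. By~\eqref{eq:sound}, this task and all tasks active in slot $s$ are active in every slot $s+jP\ge\theta(s)$. Since $s$ is idle, each of these slots executes strictly more work than slot $s$.
\end{itemize}

List the idle slots as $s_1,\dots,s_I$, with the transient ones first, in increasing order of $\theta$. Suppose that a transient slot $s_j$ is chosen. Compare the windows $[\theta(s_j),\theta(s_j)+P)$ and $[t,t+P)$ of $z$, matching slots that are congruent modulo $P$. By~\eqref{eq:sound}, each slot of the later window executes at least as much work as its match. Those matched with $s_1,\dots,s_j$ execute strictly more. So the later window executes at least $j$ more units in total.

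By~\eqref{eq:jump} and monotonicity, the next run has at every instant a backlog at least that of $z$ at the corresponding instant of the later window. It therefore executes at least as much work. By~\eqref{eq:work}, either the test stops or $\Delta'\le\Delta-j$.

For all three kinds, choosing $s_j$ thus gives $\Delta'\le\Delta-\min\{j,\Delta\}$. By~\eqref{eq:work} we have $I\ge\Delta/m$, so
\[
\min\{j,\Delta\}\ge\frac jI\min\{I,\Delta\}\ge\frac jI\cdot\frac\Delta m .
\]
The mean of $j/I$ is at least $1/2$, which proves~\eqref{eq:drift}.

By~\eqref{eq:drift} and Markov's inequality, Step~3 is executed more than $k$ times with probability at most $\min\{1,K(1-\frac1{2m})^k\}$. Summing over $k\ge0$ proves the lemma.
\end{proof}

A \emph{simulation} consists in following a run for one hyperperiod, comparing it with $h$ and drawing one of its idle slots if required. We write $|\tau|$ for the size of the input in binary.

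\begin{theorem}[Faster exact schedulability tests]\label{thm:fast}
Let $\tau$ be a system as in Section~\ref{sec:model}, scheduled by a monotone scheduler such as $\gEDF$. Schedulability can be decided exactly, and the steady phase of a schedulable system computed, in each of the following ways:
\begin{enumerate}
\item[(a)] deterministically, with $\poly(n,\log(D_{\max}+1))$ simulations;
\item[(b)] by a randomized test that never errs, with $\poly(m,\log(K+2))$ simulations in expectation;
\item[(c)] by a randomized test that never errs and does not use Lemma~\ref{lem:FK}, with $O\bigl(m\,(2+\log_2(K+2))^m\bigr)$ simulations in expectation.
\end{enumerate}
In each case, the work outside the simulations obeys the same bound up to a factor $\poly(|\tau|)$.
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:lfp}(b) to the map of Lemma~\ref{lem:crit}. This map is monotone and nonexpansive by Lemma~\ref{lem:nonexp}, and its box has sides at most $D_{\max}$ by Lemma~\ref{lem:bounds}(c). Each evaluation is one simulation, and one more simulation checks the criterion.

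For (b) and (c), run the randomized test and carry out Step~3 by Lemma~\ref{lem:lfp}(b) and Lemma~\ref{lem:lfp}(a), respectively. By Lemma~\ref{lem:correct} we may take $d\le m-1$ and $B=K+1$. Lemma~\ref{lem:rounds} bounds the expected number of calls.
\end{proof}

On two CPUs, for example, the test in (c) uses only one-dimensional binary search, and it simulates $O(\log^2(K+2))$ hyperperiods in expectation for any number of tasks.

\begin{corollary}\label{cor:time}
Let $N\equals\sum_i(P/T_i+\lceil D_i/T_i\rceil)$. Schedulability by $\gEDF$ with ties broken by task index can be decided deterministically in time $N\cdot\poly(|\tau|)$. For constrained deadlines, $N$ is at most twice the number of jobs in one hyperperiod. In particular, for constrained-deadline tasks with a common period and arbitrary offsets, the problem is solvable in polynomial time, with $m$ part of the input.
\end{corollary}

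\begin{proof}
Every simulation in Theorem~\ref{thm:fast}(a) starts from a backlog at most $h(0)$. Such a backlog contains at most $\lceil D_i/T_i\rceil$ jobs of $\tau_i$, so the simulation involves at most $N$ jobs. Under $\gEDF$ the set of running jobs changes only at releases and completions. We can therefore jump from one such event to the next, in polynomial time per event.

The inequality $z_i(s)\le h_i(s)$ fails exactly when the oldest pending job of $\tau_i$ has negative laxity, and the laxity of a job never increases. To compare the run with $h$, it is thus enough to inspect jobs when they complete and at the end of the hyperperiod. Finally, $N=2n$ for constrained deadlines and a common period.
\end{proof}

\section{Conclusion}\label{sec:concl}

For periodic tasks with integer parameters on $m$ identical CPUs, a system that is schedulable by a monotone scheduler is in its steady phase by time $t_0+(K+1)P-1$, where $K$ is a sum over at most $m-1$ tasks. For $\gEDF$ this bound is attained. An exact test need not follow the schedule that far: polynomially many simulated hyperperiods suffice, and with randomization their expected number is polynomial in $m$ and $\log(K+2)$. We do not know whether the latter bound can be achieved deterministically.

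\end{document}
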